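# JOINT INACCURACY OF INTEGER POWER INFORMATIONS FOR THE PRIOR BAYES ERROR

Claude

*Autonomous unpublished manuscript*

We study how accurately the power entropies of the integer powers $2,\dots,m$, used together, specify the prior Bayes error of a distribution on $n$ states. Let $K=\min\{m,n-m\}$ tend to infinity. We show that the largest difference between the Bayes errors of two distributions sharing these entropies is asymptotic to $\ln^2K/(2m^3)$. If in addition $n/m$ has a limit in $[1,\infty]$, we find the limit of the rescaled inaccuracy at every error level $1-t/m$. This limit is piecewise linear for $t\le2$ and is given by elliptic integrals for $t>2$. Under the same assumptions the average inaccuracy is asymptotic to an explicit multiple of $\ln^2K/m^4$. The same results hold for the adjoint power entropies.

*Keywords:* power entropies, adjoint power entropies, prior Bayes error, average inaccuracy, power sums, equilibrium measure

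*Classification:* 62C10, 62B10, 31A15

## 1. INTRODUCTION

Morales and Vajda [9] compared the *power informations* and the *adjoint power informations*

$$H_\alpha(p)=\frac{1-\sum_i p_i^\alpha}{\alpha-1},\qquad \tilde H_\alpha(p)=\frac{n-1-\sum_i(1-p_i)^\alpha}{\alpha-1}\tag{1}$$

of distributions $p=(p_1,\dots,p_n)$, and their posterior averages, as criteria of the quality of Bayes decisions. When a state distributed by $p$ is to be identified without data, this quality is given by the *prior Bayes error*

$$e(p)=1-\max_i p_i .\tag{2}$$

Attainable bounds between the Bayes error and one entropy go back to Kovalevsky [6] for the Shannon entropy and to Vajda [14] for $H_2$. Other entropies were treated by Ben Bassat and Raviv [2] and by Vajda and Vašek [15]. Vajda and Zvárová [16] and Morales and Vajda [9] judged a criterion by the mean distance between the upper and lower bounds, its *average inaccuracy*.

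These authors asked which single power should be preferred. We ask what inaccuracy remains when the powers $2,\dots,m$ are used together. The informations $H_2,\dots,H_m$ are a natural block, because they are equivalent to the probabilities that $2,\dots,m$ independent realizations of the state all coincide.

Joint ranges of two entropies were studied by Harremoës and Topsøe [5], Berry and Sanders [3] and Sakai and Iwata [12]. Życzkowski [17] used the powers 2 and 3 to estimate the Shannon entropy. Harremoës [4] gave a method for parametrizing the boundary of the joint range of any number of Rényi entropies and carried it out for two and three of them. These papers do not give the accuracy as a function of $m$.

The closest quantitative results known to us are those of Anari, Oveis Gharan, Saberi and Srivastava [1]. They proved that for $m>\ln n$ the first $m$ power sums of $n$ nonnegative numbers determine the largest of them within a factor $1+O(\ln^2n/m^2)$. This bounds both the maximal and the average inaccuracy by $O(\ln^2n/m^2)$. Their Chebyshev example, after normalization, bounds the maximal inaccuracy from below by a multiple of $m^{-3}$ when $n>m$. Their problem is invariant under scaling, so it takes no account of the fact that probabilities sum to one. For the Bayes error this constraint is decisive.

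In this paper we let $K=\min\{m,n-m\}\to\infty$ and prove that the maximal inaccuracy is asymptotic to

$$\frac{\ln^2K}{2m^3}.$$

If also $n/m\to\nu\in[1,\infty]$, then the inaccuracy at the error level $1-t/m$, multiplied by $m^3/\ln^2K$, tends to

$$\Omega_\nu(t)=\begin{cases}(\nu t-1)/2&\text{if } 1/\nu\le t<t_\nu,\\ t/4&\text{if } t_\nu\le t\le2,\\ t/\bigl(4\kappa(t)^2\bigr)&\text{if } t>2,\end{cases}\qquad t_\nu=\frac2{2\nu-1}.\tag{3}$$

Here $1/\infty=t_\infty=0$, and $\kappa(t)$ is the value of an extremal problem for two intervals which we solve in Section 3. Under the same assumptions the average inaccuracy is asymptotic to $m^{-4}\ln^2K\int_{1/\nu}^\infty\Omega_\nu(t)\,\mathrm dt$.

Several tools are borrowed. Exponentials of Cauchy integrals, and the replacement of a bounded function by an indicator with the same moments, belong to the theory of the Markov moment problem (Krein and Nudelman [7]). Composition with Chebyshev polynomials was used in [1] to multiply the number of equal power sums. We compose with polynomials attached to two intervals, as in the inverse image method of Totik [13]. The idea that a shortage of points leads to a constrained problem of potential theory appears in the analysis of the Lanczos method by Kuijlaars [8].

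Sections 2 and 3 contain the model and the extremal problem. Sections 4 and 5 establish matching bounds, from which the main results are obtained in Section 6.

## 2. JOINT INFORMATION MODEL

Let $m,n\ge2$. Two distributions $p,q$ on $n$ states, with zero probabilities allowed, are called *equivalent* if $H_\alpha(p)=H_\alpha(q)$ for $\alpha=2,\dots,m$. This means that

$$\sum_{i=1}^nf(p_i)=\sum_{i=1}^nf(q_i)\quad\text{for all polynomials } f \text{ of degree at most } m.\tag{4}$$

By (1), the adjoint informations $\tilde H_2,\dots,\tilde H_m$ define the same relation, and so do the Rényi entropies of orders $2,\dots,m$.

The Bayes error ranges over $[0,c_n]$, where $c_n=(n-1)/n$. We define the *local inaccuracy* at the level $e$ by

$$W_{n,m}(e)=\max\{e(q)-e(p):\ p,q\text{ equivalent},\ e(p)=e\},\tag{5}$$

and the *maximal* and *average inaccuracies* by

$$MI_{n,m}=\max_{0\le e\le c_n}W_{n,m}(e),\qquad AI_{n,m}=\frac1{c_n}\int_0^{c_n}W_{n,m}(e)\,\mathrm de .\tag{6}$$

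Thus $MI_{n,m}/2$ is the least worst-case error of an estimate of $e(p)$ by a function of $H_2(p),\dots,H_m(p)$. If $n\le m$, equivalent distributions differ by a permutation (Newton's identities), and all inaccuracies vanish. We therefore assume $n>m$.

**Example 2.1.** (Cf. the proof of Theorem 3.7 in [1].) For $n=m+1$ the distributions

$$p_i=\frac{1+\cos(2i\pi/n)}n,\qquad q_i=\frac{1+\cos((2i-1)\pi/n)}n$$

are equivalent. Their Bayes errors differ by $(1-\cos(\pi/n))/n\sim\pi^2/(2m^3)$.

**Lemma 2.1.** If $1/n\le a<a'\le1$, then

$$W_{n,m}(1-a)\ge\frac{a-1/n}{a'-1/n}\,W_{n,m}(1-a').$$

*Proof.* Let $0\le\lambda\le1$. By (4), the map $x\mapsto\lambda x+(1-\lambda)/n$, applied to all probabilities, preserves equivalence. It multiplies both $\max_ip_i-1/n$ and $e(q)-e(p)$ by $\lambda$. □

In particular $W_{n,m}$ is measurable. Taking $\lambda$ arbitrarily close to 1, we may assume in proofs of upper bounds that all probabilities are positive.

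Limits are taken along sequences of pairs $(m,n)$ and levels $a\in[1/n,1]$. We refer to the conditions

$$K=\min\{m,n-m\}\to\infty,\qquad n/m\to\nu\in[1,\infty],\qquad ma\to t\in(0,\infty).\tag{7}$$

They imply $t\ge1/\nu$.

## 3. RELATIONS TO A TWO-INTERVAL EXTREMAL PROBLEM

We use standard facts of potential theory (see Saff and Totik [11]). Let $\mathrm d\omega(x)=\mathrm dx/(\pi\sqrt{x(1-x)})$ on $[0,1]$. For real $z>1$ put

$$\tau(z)=\sqrt{1-1/z},\qquad g(z)=2\operatorname{arsinh}\sqrt{z-1}=\ln\frac{1+\tau(z)}{1-\tau(z)},\qquad \mathrm d\omega_z(x)=\frac{\tau(z)}{1-x/z}\,\mathrm d\omega(x).\tag{8}$$

Then $g$ is the Green function and $\omega_z$ the harmonic measure of the complement of $[0,1]$. The integral $\int\ln|\zeta-x|\,\mathrm d\omega(x)$ equals $-\ln4$ for $\zeta\in[0,1]$ and $g(\zeta)-\ln4$ for $\zeta>1$. Moreover, for all complex $\zeta$,

$$\int\ln|\zeta-x|\,\mathrm d\omega_z(x)\ge\ln|\zeta-z|-g(z),\quad\text{with equality if }\zeta\in[0,1].\tag{9}$$

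By a *set* $E$ we mean $[0,r]\cup[s,1]$ with $0<r<s<1$, or the whole interval $[0,1]$. Let $\omega_E$ be its equilibrium measure and $g_E$ the Green function of its complement with pole at infinity, extended by zero on $E$. We need the parameters

$$\rho_E=\int x\,\mathrm d\omega_E(x),\qquad\kappa_E=\lim_{z\downarrow1}\frac{g_E(z)}{2\sqrt{z-1}} .$$

For the whole interval they are $1/2$ and $1$. For two intervals, $g_E=\operatorname{Re}G_E$, where

$$G_E(z)=\int_1^z\frac{(x-w)\,\mathrm dx}{\sqrt{x(x-r)(x-s)(x-1)}},\qquad \int_r^s\frac{(x-w)\,\mathrm dx}{\sqrt{x(1-x)(x-r)(s-x)}}=0,\tag{10}$$

and the second equation defines $w\in(r,s)$. Expansions at infinity and at 1 give

$$\rho_E=\frac{1+r+s}2-w,\qquad\kappa_E=\frac{1-w}{\sqrt{(1-r)(1-s)}}.\tag{11}$$

A two-interval set is called *balanced* if

$$\int_r^s\varphi(x)\,\mathrm dx=0,\quad\text{where}\quad \varphi(x)=\frac{(u-x)\sqrt{(x-r)(s-x)}}{x^{1/2}(1-x)^{3/2}},\quad u=\frac{3-r-s}2 .\tag{12}$$

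In this case $r<u<s$.

A *test function with bound* $\beta>0$ is a function

$$\psi(\zeta)=\psi(\infty)-\int\ln|\zeta-x|\,\chi(x)\,\mathrm d\omega(x)\tag{13}$$

which is nonnegative and has finite variation $\operatorname{Var}\psi$ on $[0,1]$, and whose density $\chi$ is bounded and satisfies

$$\int\chi\,\mathrm d\omega=0,\qquad(1-x)\chi(x)\le\beta .$$

Such a function is continuous on the Riemann sphere and harmonic off $[0,1]$. Hence it is nonnegative everywhere.

**Lemma 3.1.** There exist test functions with the following properties on $[0,1]$.

(i) $\psi(x)=x$, with $\psi(\infty)=1/2$ and $\beta=1/16$.

(ii) For $z>1$ and $\tau=\tau(z)$: $\psi(x)=-\ln(1-x/z)\le2x\ln(1/\tau)$, with $\chi\,\mathrm d\omega=\mathrm d\omega_z-\mathrm d\omega$, $\psi(\infty)=2\ln(2/(1+\tau))$ and $\beta=\tau$.

(iii) For $0<A<1$: $\psi(x)\le1-x$, with $\psi(\infty)=3A/2-A^{3/2}$ and $\beta=A^{3/2}/2$.

(iv) For a balanced set $E$: $\psi(x)\le x$ with equality on $E$, and $(1-x)\chi(x)=\beta$ on $(r,s)$.

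*Proof.* For (i) take $\chi(x)=x-1/2$. Part (ii) follows from (8), (9) and the convexity of $-\ln(1-x/z)$.

For the other parts we use the following observation. Let $f$ be analytic off $[0,1]$, real on the rest of the real axis, and $O(z^{-2})$ at infinity. Suppose that $f(z)\sqrt{z(z-1)}$ extends continuously to both sides of the cut. Cauchy's formula gives

$$f(z)=-\int\frac{\chi(x)\,\mathrm d\omega(x)}{z-x},\qquad\chi(x)=\sqrt{x(1-x)}\,\operatorname{Im}f(x+i0),\qquad\int\chi\,\mathrm d\omega=0 .$$

Thus the real part of any primitive of $f$ has the form (13). Below, all roots are positive for $z>1$.

For (iii) put $r=1-A$ and take the primitive

$$\Psi(z)=1-z+(z-r)\sqrt{\frac{z-r}{z-1}}-A^{3/2}\sqrt{\frac z{z-1}} .$$

The unbounded terms cancel at $z=1$, and $\Psi(\infty)=3A/2-A^{3/2}$. On the upper side of the cut,

$$\operatorname{Re}\Psi=1-x-\frac{(r-x)_+^{3/2}}{\sqrt{1-x}},\qquad\operatorname{Im}\Psi=A^{3/2}\sqrt{\frac x{1-x}}-\frac{(x-r)_+^{3/2}}{\sqrt{1-x}} .$$

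The real part lies in $[0,1-x]$. The subtracted term of the imaginary part is nondecreasing, so differentiation gives $(1-x)\chi(x)\le A^{3/2}/2$.

For (iv) put $\beta=(1-u)\sqrt{(1-r)(1-s)}$ and

$$f(z)=1+\frac{\beta-(z-u)\sqrt{(z-r)(z-s)}}{(z-1)\sqrt{z(z-1)}} .$$

The numerator vanishes at 1, and the choice of $u$ makes $f(z)=O(z^{-2})$. The boundary values give

$$(1-x)\chi(x)=\begin{cases}\beta-|x-u|\sqrt{(x-r)(x-s)}&\text{on }E,\\ \beta&\text{on }(r,s),\end{cases}\qquad\psi'(x)=\begin{cases}1&\text{on }E,\\1-\varphi(x)&\text{on }(r,s).\end{cases}$$

Normalize by $\psi(0)=0$. Since $\varphi\le1$, we have $\psi\ge0$. The function $\varphi$ is first positive and then negative, and its integral vanishes. Hence $\psi(x)\le x$, with equality on $E$. □

**Theorem 3.1.** For every $t>2$ there is a balanced set with $\rho_E=1/t$. Every such set minimizes $\kappa_E$ among the sets with $\rho_E\le1/t$. Denote the minimum by $\kappa(t)$ and put $\kappa(2)=1$. Then

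$$\kappa(t)^2>t/2\quad\text{for }t>2 .\tag{14}$$

Moreover, for each $t\ge2$ there are two-interval sets with $\rho_E<1/t$ and with $(\rho_E,\kappa_E)$ arbitrarily close to $(1/t,\kappa(t))$.

*Proof.* (I) For every set $E$ and $z>1$ we have $g_E(z)=g(z)+\int g_E\,\mathrm d\omega_z$. Dividing by $2\sqrt{z-1}$ and letting $z\downarrow1$ gives

$$\kappa_E=1+\frac12\int\frac{g_E(x)}{1-x}\,\mathrm d\omega(x).$$

By (13) and Fubini's theorem, $\int\psi\,\mathrm d\omega_E=\psi(\infty)-\int g_E\chi\,\mathrm d\omega$. Therefore every test function satisfies

$$\kappa_E\ge1+\frac{\psi(\infty)-\int\psi\,\mathrm d\omega_E}{2\beta}.\tag{15}$$

For a balanced set and its own test function from Lemma 3.1(iv), this is an equality:

$$\kappa_E=1+\frac{\psi(\infty)-\rho_E}{2\beta}.\tag{16}$$

Since this function satisfies $\psi(x)\le x$, applying (15) to any other set proves the minimizing property. A balanced set has $\kappa_E>1$, so comparison with $[0,1]$ shows that it has $\rho_E<1/2$.

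(II) In Appendix A we construct a continuous family of balanced sets indexed by $0<\varepsilon<1$. Along it, $\rho_E\to0$ as $\varepsilon\to0$ and $(\rho_E,\kappa_E)\to(1/2,1)$ as $\varepsilon\to1$. This proves existence, and also the last assertion for $t=2$. For $t>2$, the last assertion follows by letting $\varepsilon$ increase to the smallest index at which $\rho_E=1/t$.

(III) By (15) and Lemma 3.1(i), $\kappa(t)\ge5-8/t$. For $2<t<16$ this exceeds $(t+2)/4\ge\sqrt{t/2}$. For $t\ge16$, Lemma 3.1(ii) with $\tau=1/t$ gives

$$\kappa(t)\ge1+t\left[\ln\frac2{1+1/t}-\frac{\ln t}t\right]\ge0.45\,t>\sqrt{t/2}.\qquad\square$$

The function $\Omega_\nu$ of (3) is now defined. For $t>2$ it is given parametrically by (10)–(12).

## 4. UPPER BOUNDS FOR THE LOCAL INACCURACY

Let $p,q$ be equivalent distributions with positive entries and with maxima $a>b$. Put

$$\delta=a/b-1,\qquad M=1/b,\qquad x_i=p_i/b,\qquad y_i=q_i/b,\qquad Q=\min\{n-m,M\}.$$

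Since $a^m\le\sum p_i^m=\sum q_i^m\le b^{m-1}$, we have

$$(1+\delta)^{m-1}\le1/a,\qquad e(q)-e(p)=b\delta\le a\delta .\tag{17}$$

Consider the integer-valued step function

$$\xi(x)=\#\{i:x_i>x\}-\#\{i:y_i>x\}.$$

It has compact support in $(0,1+\delta]$ and satisfies $|x\xi(x)|\le M$. On $(1,1+\delta)$ it is at least 1. By (4), it is orthogonal to all polynomials of degree less than $m$.

A *sign interval* is a maximal open interval on which $\xi$ has a constant nonzero sign. Let $l_1,\dots,l_h$ be the left endpoints of the sign intervals. Let $l_k^*$ be the left endpoint of the $k$th interval if $\xi$ is positive there, and its right endpoint otherwise.

**Lemma 4.1.** We have $|\xi|\le n-m$. The numbers $l_1^*,\dots,l_h^*$ form a sublist of $y_1,\dots,y_n$, multiplicities included. In particular $l_k\le l_k^*\le1$.

*Proof.* Orthogonality forces at least $m$ changes of sign, so $h\ge m+1$. The total variation of $\xi$ is therefore at least $2(m+\max|\xi|)$, and it is at most $2n$.

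At each $l_k^*$ the function $\xi$ jumps upwards, and the jump is at least 2 if the point serves two sign intervals. An upward jump of size $j$ requires $j$ of the numbers $y_i$ at that point. □

Put $\eta(x)=\xi(x)/(n-m)$ if $n-m\le M$, and $\eta(x)=x\xi(x)/M$ otherwise. Then $|\eta|\le1$ everywhere and $\eta\ge1/Q$ on $(1,1+\delta)$. Define

$$F(z)=\int\frac{\eta(x)}{z-x}\,\mathrm dx,\qquad\Phi(z)=\tanh\frac{F(z)}4 .$$

On the real axis we take boundary values from above. We have $\Phi(z)=O(z^{-m})$ at infinity, $|\operatorname{Im}F|\le\pi$, and $\operatorname{Im}F(x)=-\pi\eta(x)$. For real $X$ and $|Y|\le\pi/4$,

$$\tan^2Y\le|\tanh(X+iY)|^2=\frac{\sinh^2X+\sin^2Y}{\sinh^2X+\cos^2Y}\le1 .$$

Consequently

$$v(x):=-\ln|\Phi(x)|\ge0\ \text{ on }(0,1),\qquad|\Phi(x)|\ge\frac\pi{4Q}\ \text{ on }(1,1+\delta).\tag{18}$$

**Lemma 4.2.** There are a function $\gamma:\mathbb R\to[0,1]$ of bounded variation, vanishing where $\xi$ does, and a nonzero polynomial $S$ of degree at most $h-m$, such that

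$$\Phi(z)=\frac{S(z)}{\prod_{k=1}^h(z-l_k)}\,\exp\int\frac{\gamma(x)}{z-x}\,\mathrm dx .\tag{19}$$

The function $\gamma$ is smooth except at the jumps of $\xi$.

*Proof.* Between the jumps of $\xi$, the function $\Phi(x)$ is real analytic and $\operatorname{Im}\Phi(x)$ has the sign of $-\xi(x)$. Where $\xi\ne0$, let $\gamma(x)$ be the number in $(0,1)$ for which $\exp(i\pi\gamma(x))\Phi(x)$ is real. Elsewhere put $\gamma=0$.

Near a jump $x_0$ of $\xi$,

$$F(z)=\bigl(\eta(x_0+)-\eta(x_0-)\bigr)\ln(z-x_0)+O(1),\qquad F'(z)=O(|z-x_0|^{-1}).$$

Hence $\Phi\to-1$ at an upward jump and $\Phi\to1$ at a downward jump. Also $\Phi'=(1-\Phi^2)F'/4=O(|z-x_0|^{\lambda-1})$ for some $\lambda>0$. It follows that $\gamma$ is piecewise Hölder continuous and has bounded variation.

At an upward jump, a one-sided limit of $\gamma$ is 1 if $\xi>0$ on that side, and 0 otherwise. At a downward jump, it is 1 if $\xi<0$ on that side, and 0 otherwise. Thus $\gamma$ jumps by $+1$ at each $l_k$ and has no other jumps.

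We apply the Plemelj–Privalov theorem (Muskhelishvili [10]). Near a real point $x_0$, the Cauchy integral of the piecewise Hölder function $\gamma$ equals $(\gamma(x_0+)-\gamma(x_0-))\ln(z-x_0)$ plus a function continuous in the closed upper half-plane. Its imaginary part on the axis is $-\pi\gamma(x)$.

Therefore the function $S$ defined by (19) is locally bounded, and has real continuous boundary values off finitely many points. By reflection it is entire. It is $O(z^{h-m})$ at infinity, and it is not identically zero by (18). □

**Lemma 4.3.** Let $\delta\le1$.

(i) For every $0<\varepsilon\le1/2$ there is a point $z$ with $(1-\varepsilon)\delta<z-1<\delta$ and

$$m\,g(z)+\int v\,\mathrm d\omega_z\le\ln(Q/\varepsilon)+6 .\tag{20}$$

(ii) Every test function satisfies

$$\int v\chi\,\mathrm d\omega\ge m\,\psi(\infty)-\sum_{i=1}^n\psi(y_i)-2\operatorname{Var}\psi-2\sqrt\delta\,\sup(-\chi).\tag{21}$$

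*Proof.* (I) Let $\gamma_0$ and $\gamma_1$ be the restrictions of $\gamma$ to $(0,1)$ and $(1,1+\delta)$, extended by zero. Their derivatives are finite signed measures of total mass zero. Integration by parts in (19) gives $\ln|\Phi|=U+V$, where

$$U(z)=\ln|S(z)|-\sum_k\ln|z-l_k|+\int\ln|z-x|\,\mathrm d\gamma_0(x),\qquad V(z)=\int\ln|z-x|\,\mathrm d\gamma_1(x).$$

This holds also at all but finitely many real points. For $0<x<1$,

$$0\le-V(x)=\int_1^{1+\delta}\frac{\gamma(y)}{y-x}\,\mathrm dy\le\ln\frac{1+\delta-x}{1-x},$$

so that

$$\int|V|\,\mathrm d\omega\le g(1+\delta)\le2\sqrt\delta .\tag{22}$$

(II) Let $I=[1+(1-\varepsilon)\delta,\,1+\delta]$ and let $g_I$ be the Green function of its complement with pole at infinity. The mean of $V$ under the arcsine distribution on $I$ is

$$\int g_I\,\mathrm d\gamma_1=-\int\gamma_1\,g_I'\,\mathrm dx\le g_I(1)=\operatorname{arcosh}(2/\varepsilon-1)<\ln(4/\varepsilon).$$

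Choose an interior point $z\in I$, not a jump of $\xi$, with $V(z)\le\ln(4/\varepsilon)$. By (18), $-U(z)\le\ln(16Q/(\pi\varepsilon))$.

Applying (9) to each term of $U$ and using $h-\deg S\ge m$, we get

$$\int U\,\mathrm d\omega_z\ge U(z)+m\,g(z).$$

On $(0,1)$ we have $U=-v+|V|$. Further, $\mathrm d\omega_z\le\mathrm d\omega/\tau(z)$ and $\tau(z)^2\ge\delta/4$, so (22) gives $\int|V|\,\mathrm d\omega_z\le4$. This proves (20), because $4+\ln(16/\pi)<6$.

(III) Let $\zeta_j$ be the zeros of $S$. By (13),

$$\int U\chi\,\mathrm d\omega=\sum_j\bigl[\psi(\infty)-\psi(\zeta_j)\bigr]-\sum_k\bigl[\psi(\infty)-\psi(l_k)\bigr]+\int_0^1\gamma_0\,\mathrm d\psi .$$

Since $\psi\ge0$ on the whole sphere and $0\le\gamma_0\le1$, the right side is at most

$$-m\,\psi(\infty)+\sum_k\psi(l_k)+\operatorname{Var}\psi .$$

The intervals $(l_k,l_k^*)$ are disjoint, so Lemma 4.1 gives $\sum_k\psi(l_k)\le\sum_i\psi(y_i)+\operatorname{Var}\psi$. Now (21) follows from $v=|V|-U$ and (22). □

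**Theorem 4.1.** Under (7),

$$\limsup\frac{m^3}{\ln^2K}\,W_{n,m}(1-a)\le\Omega_\nu(t).$$

*Proof.* Consider any sequence of pairs $p,q$ as above. By (17), $\delta\to0$. Hence $M/m\to1/t$ and $\ln Q=\ln K+O(1)$.

Fix $\varepsilon$ and take $z$ from Lemma 4.3(i). Then $g(z)\sim2\sqrt{z-1}$. Dropping the integral in (20) and then letting $\varepsilon\to0$, we obtain

$$\limsup\frac{m^3a\delta}{\ln^2K}\le\frac t{4\kappa^2}\tag{23}$$

with $\kappa=1$. By (17), this settles the case $t_\nu\le t\le2$.

Now fix a test function and a number $\sigma$ with $\limsup m^{-1}\sum_i\psi(y_i)\le\sigma$. We have $(z-x)\chi(x)\le\beta+\delta\sup|\chi|$. Since $v\ge0$, relations (8) and (21) give

$$\int v\,\mathrm d\omega_z\ge\frac{\sqrt{z-1}}{\beta+o(1)}\int v\chi\,\mathrm d\omega\ge m\sqrt{z-1}\left(\frac{\psi(\infty)-\sigma}\beta-o(1)\right).$$

Inserting this in (20) proves (23) with

$$\kappa=1+\frac{\psi(\infty)-\sigma}{2\beta},$$

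provided this number is positive.

For $t>2$ use Lemma 3.1(iv) for a balanced set with $\rho_E=1/t$. Since $\sum\psi(y_i)\le\sum y_i=M$, we may take $\sigma=1/t$. Then $\kappa=\kappa(t)$ by (16).

For $t<t_\nu$ put $\sigma=\nu-1/t<1/2$ and use Lemma 3.1(iii) with $2\sigma<A<1$. This is allowed because $\sum\psi(y_i)\le n-M$. We get $\kappa=(3A/2-\sigma)A^{-3/2}\ge A^{-1/2}$. Letting $A\downarrow2\sigma$ in (23) gives the bound $(\nu t-1)/2$. □

To maximize and to integrate the local inaccuracy we also need a bound uniform in the level.

**Theorem 4.2.** There are absolute constants $C$ and $m_0$ such that

$$\frac{m^3}{\ln^2K}\,W_{n,m}(1-t/m)\le C\,t\,(1+|\ln t|)^2\exp(-t/12)\tag{24}$$

whenever $m\ge m_0$, $K\ge2$, $m/n\le t\le m$ and $t>m^{-3}$.

*Proof.* Let $a=t/m>m^{-4}$. By (17), $\delta\le1/100$ if $m_0$ is large. Hence $M\le2m/t$ and $Q\le K\max\{1,2/t\}$. The number $\Lambda=\ln Q+7$ is therefore $O((1+|\ln t|)\ln K)$.

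Take $z$ from Lemma 4.3(i) with $\varepsilon=1/2$. Since $g(z)\ge\sqrt{z-1}$, we get $\delta\le2\Lambda^2/m^2$. This proves (24) for $t\le60$.

Let $t>60$ and $\tau_0=\exp(-t/24)$, so that $\tau_0<1/10$. Suppose that $y>1$ and that $\tau=\tau(y)$ lies in $[\tau_0,1/10]$. Then (21) and Lemma 3.1(ii) give

$$\int v\,\mathrm d\omega_y\ge2m\ln\frac2{1+\tau}-2(M+2)\ln\frac1\tau-1\ge1.19\,m-\frac m2-1\ge\frac m2,\tag{25}$$

where we used $M+2\le3M\le6m/t$.

On the other hand, $\tau(z)\le1/10$ and $\int v\,\mathrm d\omega_z\le\Lambda<m/2$ for large $m_0$. Thus $\tau(z)<\tau_0$. By (8), the measure $\omega_y/\tau(y)$ decreases in $y$. Applying (25) with $\tau(y)=\tau_0$ therefore yields

$$\Lambda\ge\int v\,\mathrm d\omega_z\ge\frac{\tau(z)}{\tau_0}\cdot\frac m2 .$$

Hence $\delta\le4\tau(z)^2\le16\Lambda^2\tau_0^2/m^2$, and (24) follows from (17). □

## 5. ATTAINABILITY OF THE BOUNDS

We first construct lists with equal power sums without controlling their total. A polynomial change of variable then fixes the total.

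**Lemma 5.1.** For integers $k\ge1$ and $J\ge4$ there are two lists of $k+J$ numbers in $[0,1]$ with equal power sums of orders $1,\dots,k$, such that the first list contains 1 and all entries of the second are at most $1-\tanh^2\bigl(\ln J/(2k)\bigr)$.

*Proof.* Let $T_k$ be the Chebyshev polynomial, and define $B>1$ by $T_k(2B-1)=J$. Lagrange interpolation at the nodes $u_j=\cos^2(j\pi/(2k))$ gives

$$f(B)=\sum_{j=0}^k\lambda_jf(u_j)\quad\text{for }\deg f\le k .$$

The sign of $\lambda_j$ is $(-1)^j=T_k(2u_j-1)$. Hence $\sum|\lambda_j|=J$, while $\sum\lambda_j=1$. The step function

$$\xi_0(x)=\mathbf 1\{x<B\}-\sum_j\lambda_j\mathbf 1\{x<u_j\}$$

vanishes outside $[0,B]$, equals 1 on $(1,B)$, and is orthogonal to all polynomials of degree less than $k$.

We round it by Markov's argument (cf. [7]). Consider the measurable functions $[0,1]\to[0,1]$ whose moments of orders $0,\dots,k-1$ equal those of $\xi_0-\lfloor\xi_0\rfloor$. By weak compactness, one of them, say $\xi_1$, has the largest moment of order $k$. Its moment vector lies on the boundary of the convex set of all moment vectors of orders $0,\dots,k$ of functions $[0,1]\to[0,1]$. A supporting hyperplane shows that $\xi_1=\mathbf 1\{f>0\}$ almost everywhere on $[0,1]$, for some nonzero polynomial $f$ of degree at most $k$. Extended by zero, $\xi_1$ thus has total variation at most $k+2$.

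The function $\lfloor\xi_0\rfloor$ has total variation at most $1+\sum(|\lambda_j|+1)=J+k+2$. The sum $\lfloor\xi_0\rfloor+\xi_1$ is integer-valued, vanishes outside $[0,B]$, equals 1 on $(1,B)$, and is orthogonal to all polynomials of degree less than $k$.

List the positions of its downward jumps and of its upward jumps, with multiplicities. The two lists have the same length, at most $k+2+J/2\le k+J$. Integration by parts shows that their power sums of orders $1,\dots,k$ agree. The first list has maximum $B$, and the second lies in $[0,1]$.

It remains to append zeros and divide by $B$, since $1-1/B=\tanh^2(\operatorname{arcosh}J/(2k))$ and $\operatorname{arcosh}J\ge\ln J$. □

Call a set $E$ *rational* if it is $[0,1]$, or if it has two intervals and $\omega_E([s,1])$ is a rational number. This mass is continuous in $(r,s)$ and, by the maximum principle, strictly decreasing in $s$. Rational sets are therefore dense among two-interval sets. The next lemma is classical (cf. [13]).

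**Lemma 5.2.** For every rational set $E$ there is a real polynomial $R$ of some degree $N\ge2$ with $R(1)=1$ and $R'(1)=N^2\kappa_E^2$, such that for each $y\in[0,1]$ all $N$ roots of $R(x)=y$ lie in $E$ and their sum is $N\rho_E$.

*Proof.* For $[0,1]$ take $R(x)=(2x-1)^2$. Otherwise choose $N\ge2$ such that $N\omega_E([s,1])$ is an integer, and put $R=(1+\cosh NG_E)/2$ in the upper half-plane.

The boundary values of $G_E$ are imaginary on $E$. Their imaginary parts on $(1,\infty)$, $(r,s)$ and $(-\infty,0)$ are $0$, $\pi\omega_E([s,1])$ and $\pi$, respectively. Hence $R$ is real on the axis and extends to an entire function.

Since $G_E(z)=\ln z+\mathrm{const}-\rho_E/z+O(z^{-2})$, this function is a multiple of a polynomial $z^N-N\rho_Ez^{N-1}+\cdots$. Outside $E$ we have $g_E>0$, so $R\notin[0,1]$ there. The values $R(1)$ and $R'(1)$ follow from $G_E(z)\sim2\kappa_E\sqrt{z-1}$. □

**Theorem 5.1.** Under (7),

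$$\liminf\frac{m^3}{\ln^2K}\,W_{n,m}(1-a)\ge\Omega_\nu(t).$$

*Proof.* (I) Fix a rational set $E$ with its polynomial $R$. Take the lists of Lemma 5.1 for

$$k=\lfloor m/N\rfloor,\qquad J=\lfloor K/\ln K\rfloor,$$

and replace each entry $y$ by the $N$ roots of $R(x)=y$. The new lists have length $N(k+J)\sim m$. For large $K$ this length is at most $n$.

The $j$th power sum of the roots of $R(x)=y$ is a polynomial in $y$. It is $O(|y|^{j/N})$, so its degree is at most $k$ when $j\le m$. Hence the new lists have equal power sums of orders $1,\dots,m$. Their common total is $N(k+J)\rho_E\sim m\rho_E$.

The first list has maximum 1. Since $R(1)=1$ and $R'(1)=N^2\kappa_E^2$, all entries of the second are at most $1-d$, where

$$d\sim\frac1{N^2\kappa_E^2}\left(\frac{\ln J}{2k}\right)^2\sim\frac{\ln^2K}{4\kappa_E^2m^2}.$$

Fix a finite $\theta\in[0,\nu-1]$ and put $t'=1/(\rho_E+\theta)$. Complete both lists to length $n$ by the same $(\theta+o(1))m$ copies of $1-d$ and by zeros. Division by the total gives equivalent distributions. The larger maximum is $a'\sim t'/m$, and the Bayes errors differ by at least $a'd$. If $t'>t$, Lemma 2.1 now gives

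$$\liminf\frac{m^3}{\ln^2K}\,W_{n,m}(1-a)\ge\frac{t-1/\nu}{t'-1/\nu}\cdot\frac{t'}{4\kappa_E^2}.\tag{26}$$

(II) If $t<t_\nu$, take $E=[0,1]$ and $\theta=\nu-1$. Then $t'=t_\nu$, and the right side of (26) is $(\nu t-1)/2$.

If $t_\nu\le t<2$, take $E=[0,1]$ and let $\theta\uparrow1/t-1/2$. The right side tends to $t/4$.

If $t\ge2$, take $\theta=0$. By Theorem 3.1, the continuity of (11) and the density of rational sets, there are rational sets with $t'>t$ and with $(t',\kappa_E)$ arbitrarily close to $(t,\kappa(t))$. The right side then approaches $t/(4\kappa(t)^2)$. □

## 6. INACCURACIES OF JOINT INFORMATION CRITERIA

The following three theorems are the main results. By Section 2, they hold both for $H_2,\dots,H_m$ and for $\tilde H_2,\dots,\tilde H_m$.

**Theorem 6.1.** Let $K=\min\{m,n-m\}\to\infty$ and $n/m\to\nu\in[1,\infty]$. If the levels $e\in[0,c_n]$ satisfy $m(1-e)\to t\in(0,\infty)$, then

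$$\frac{m^3}{\ln^2K}\,W_{n,m}(e)\to\Omega_\nu(t),$$

where $\Omega_\nu$ is given by (3) and Theorem 3.1.

*Proof.* Combine Theorems 4.1 and 5.1. □

**Theorem 6.2.** If $K\to\infty$, then

$$MI_{n,m}\sim\frac{\ln^2K}{2m^3}.\tag{27}$$

Any levels $e$ at which the maximum is attained satisfy $m(1-e)\to2$.

*Proof.* It suffices to consider subsequences along which $n/m\to\nu$ and the maximizing levels satisfy $m(1-e)\to t\in[0,\infty]$. Theorem 6.1 at the level $1-2/m$ gives

$$\liminf\frac{m^3}{\ln^2K}\,MI_{n,m}\ge\Omega_\nu(2)=\frac12 .$$

This excludes $t=0$ and $t=\infty$, by Theorem 4.2 and by the trivial bound $W_{n,m}(e)\le1-e$, which covers the levels with $1-e\le m^{-4}$. So Theorem 6.1 applies to the maximizing levels. By (3) and (14), $\Omega_\nu(t)<1/2$ unless $t=2$. □

**Theorem 6.3.** If $K\to\infty$ and $n/m\to\nu\in[1,\infty]$, then

$$AI_{n,m}\sim\left(\frac12-\frac1{4\nu(2\nu-1)}+\int_2^\infty\frac{t\,\mathrm dt}{4\kappa(t)^2}\right)\frac{\ln^2K}{m^4}.\tag{28}$$

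The integral is finite, and the second term is zero for $\nu=\infty$.

*Proof.* By (6),

$$\frac{m^4}{\ln^2K}\,AI_{n,m}=\frac1{c_n}\int_{m/n}^m\frac{m^3}{\ln^2K}\,W_{n,m}(1-t/m)\,\mathrm dt .$$

The part with $t\le m^{-3}$ tends to zero, since $W_{n,m}\le m^{-4}$ there. On the rest, (24) provides an integrable majorant. By Theorem 6.1 and dominated convergence, the limit is the finite integral $\int_{1/\nu}^\infty\Omega_\nu(t)\,\mathrm dt$. The two linear pieces of (3) contribute $1/2-1/(4\nu(2\nu-1))$. □

**Remark 6.1.** A rough numerical quadrature of (10)–(12), not used in the proofs, gives $\Omega_\nu(2.2)\approx0.25$ and $\Omega_\nu(2.5)\approx0.09$. It gives about $0.14$ for the integral in (28).

**Remark 6.2.** The theorems apply equally to the posterior Bayes error given fixed data. They do not extend to informations and errors averaged over the data. For example, let $n=4$ and let the posterior in one experiment always be a permutation of $(1/2,1/4,1/4,0)$. In another, let it be uniform with probability $1/2$ and a permutation of $(1/2,1/2,0,0)$ otherwise. All averaged power informations agree, but the Bayes errors are $1/2$ and $5/8$.

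**Conclusion 6.1.** Adding states of probability zero shows that $MI_{n,m}$ is nondecreasing in $n$. Hence (27) gives $\sup_nMI_{n,m}\sim\ln^2m/(2m^3)$. The least $m$ for which $H_2,\dots,H_m$ confine the prior Bayes error to an interval of length $\varepsilon$ on every finite state space is therefore asymptotic to

$$\left(\frac{\ln^2(1/\varepsilon)}{18\,\varepsilon}\right)^{1/3}\qquad\text{as }\varepsilon\to0 .$$

**Conclusion 6.2.** As $K\to\infty$, the joint criterion is least accurate when the most probable state has probability about $2/m$. For a larger probability $t/m$, the extremal construction places the probabilities, divided by their maximum, in two separate intervals. The gap between the intervals opens at the point $3/4$ when $t$ passes 2, and the limiting inaccuracy decays at least exponentially as $t$ grows.

## APPENDIX A.

We construct the family of balanced sets used in Theorem 3.1. For $0<\varepsilon<1$ and $0<A<1$ put $r=1-A$ and $s=1-\varepsilon A$. The substitution $x=1-Ay$ turns (12) into

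$$A\,\bigl[1+\varepsilon+2\mu(\varepsilon,A)\bigr]=1,\tag{29}$$

where $\mu(\varepsilon,A)$ is the mean of the probability density on $(\varepsilon,1)$ proportional to

$$\frac1y\sqrt{1-\frac\varepsilon y}\,\sqrt{\frac{1-y}{1-Ay}} .\tag{30}$$

**(i) Existence and continuity.** For $A<A'$ the ratio $(1-Ay)/(1-A'y)$ increases in $y$. Hence $\mu$ is nondecreasing in $A$. The left side of (29) is jointly continuous, and it increases strictly from 0 to a value above 1 as $A$ runs over $[0,1]$. So (29) has a unique solution $A(\varepsilon)\in(1/4,1)$, and this solution is continuous in $\varepsilon$.

**(ii) The limit $\varepsilon\to1$.** Here $\mu\to1$, so $A\to1/4$ and $r,s,w\to3/4$. By (11), $(\rho_E,\kappa_E)\to(1/2,1)$.

**(iii) The limit $\varepsilon\to0$.** The last factor of (30) lies between $\sqrt{1-y}$ and 1. Thus $\mu$ is of exact order $1/\ln(1/\varepsilon)$, uniformly in $A$. By (29), $r=A(\varepsilon+2\mu)$ is of the same order, and $s\to1$.

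Put $D(x)=\sqrt{x(1-x)(x-r)(s-x)}$. By (10),

$$1-w=\int_r^s\frac{(1-x)\,\mathrm dx}{D(x)}\bigg/\int_r^s\frac{\mathrm dx}{D(x)} .$$

Since $D(x)\le1-x$, the denominator is at least $\ln(1/\varepsilon)$. Splitting the numerator at $1/2$ bounds it by a constant multiple of

$$\int_r^{1/2}\frac{\mathrm dx}{\sqrt{x(x-r)}}+\int_{1/2}^s\frac{\mathrm dx}{\sqrt{s-x}}=O\bigl(\ln(1/r)\bigr)=O\bigl(\ln\ln(1/\varepsilon)\bigr).$$

Hence $w\to1$, and $\rho_E\to0$ by (11).
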